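# Similarity Clustering with Outliers: The Exact Recovery Threshold of a Convex Program

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vinayak and Hassibi showed that a trace-regularized convex program recovers the clusters of a noisy $n\times n$ similarity matrix if its regularizer lies above $2\sigma\sqrt n$ and below certain cluster densities. We show that this lower limit is not the true one, and we determine the true one, with a matching converse. It is given by a variational formula that allows unequal cluster sizes, unequal means and any number of outliers. It is strictly below $2\sigma\sqrt n$ unless one cluster, or the outlier set, contains almost all points. We also prove recovery in the gap between the known regimes of few and many outliers. For equal clusters and Gaussian noise the formula is explicit. When the means differ by $2\sigma$, it lowers the guaranteed cluster size from $\sqrt n$ to below $0.21\sqrt n$.**

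## I. Introduction

In many clustering tasks the only input is a matrix $A$ of pairwise similarities. The entries are noisy, the number of clusters is unknown, and some points belong to no cluster. For this setting Vinayak and Hassibi [1] introduced the program

$$
\begin{aligned}
\underset{X}{\text{minimize}}\quad&\tfrac12\|A-X\|_F^2+\lambda\operatorname{tr}X\\
\text{subject to}\quad&X\succeq0,\quad X\ge0,\quad X\mathbf 1\le\mathbf 1.
\end{aligned}\tag{I.1}
$$

They gave intervals of $\lambda$ on which it recovers the clusters, and showed that the upper endpoints cannot be raised. Their lower endpoint is $\Lambda=2\sigma\sqrt n$, the norm of the noise, with a further additive term when there are few outliers. It has no accompanying converse, although it decides how small a recoverable cluster can be. This leaves three questions:

1) What is the true lower endpoint?
2) Do the costs of noise and of outliers add?
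3) What happens between the regimes of few and many outliers?

Our contributions are as follows.

1) We replace $\Lambda$ by a threshold $\Lambda^\star\le\Lambda$ that is *necessary and sufficient*, to leading order, in all three theorems of [1] (Sections III-A to III-C).
2) With few outliers, the lower endpoint is the *maximum* of the two costs, not their sum (Section III-B).
3) One condition guarantees exact recovery of the clusters for every number of outliers (Section III-D).

The gain comes from the constraint $X\ge0$. Its multiplier can cancel a constant fraction of the noise spectrum, and we compute how much.

## II. Model

**Definition 2.1 (Similarity Block Model).** The $n$ points are divided into *groups*: clusters of sizes $n_1,\dots,n_K$ and, possibly, a group of $n_{K+1}=n_{out}$ outliers. The entries $A_{uv}=A_{vu}$, $u\le v$, are independent. They have law $\mathsf P_i$, with mean $\mu_i$, if $u$ and $v$ both lie in cluster $i$. Otherwise they have law $\mathsf P_{out}$, with mean $\mu_{K+1}=\mu_{out}$. The law $\mathsf P_{out}$ is fixed and the $\mathsf P_i$ come from a fixed finite list. All are sub-Gaussian, with positive mean and variance $\sigma^2>0$.

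The model of [1] takes entries in $[0,1]$ and fixes only their means and variance. We specify the laws because the exact threshold depends on them. Proposition 1 covers unspecified laws.

Let $W=A-\mathbb EA$. Throughout, $n\to\infty$, $\lambda\to\infty$ and $\min_{i\le K}n_i/\log n\to\infty$, and $\epsilon>0$ is fixed. "With high probability" (whp) means with probability tending to one.

## III. Main Results

Let $X^*$ equal $1/n_i$ on the diagonal block of each cluster $i$, and zero elsewhere. Let $\tilde X$ be the same matrix with $1/n_{out}$ on the outlier block. We use the following quantities.

- *Densities*, as in [1]:
$$\rho_i=\mu_in_i,\qquad \gamma_{ij}=\frac{\mu_i+\mu_j-2\mu_{out}}{1/n_i+1/n_j},\qquad \eta_i=(\mu_i-2\mu_{out})n_i.$$
The minima $\rho_{min},\gamma_{min},\eta_{min}$ range over clusters, and $\rho^{out}_{min},\gamma^{out}_{min}$ over all groups. The densities named in a theorem are assumed positive.
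- *Potentials:* $\nu_i=\frac12\big(\mu_i-\frac{\lambda+1}{n_i}\big)$ for $i\le K$, and $\nu_{K+1}=\frac12\big(\mu_{out}-\frac{\lambda+1}{n_{out}}\big)_+$.
- *Slack* between distinct groups: $d_{ij}=\nu_i+\nu_j-\mu_{out}$.

**Definition 3.1 (Profile).** Let $\pi\in\mathbb R^q$ be a positive probability vector, and $\delta$ a symmetric nonnegative $q\times q$ matrix that is positive off the diagonal. An instance has *profile* $(\pi,\delta)$ if its groups can be sorted into classes $\mathcal C_0,\dots,\mathcal C_q$ such that, for $a,b\ge1$:

- $|\mathcal C_a|/n\to\pi_a$, so $\mathcal C_0$ is an arbitrary remainder of $o(n)$ points;
- $\mathcal C_a$ is a single group if $\delta_{aa}=0$, and otherwise its largest group has size $o(n)$;
- $d_{ij}\to\delta_{ab}$ uniformly over distinct groups $i\subset\mathcal C_a$, $j\subset\mathcal C_b$.

The threshold has an entrywise and a spectral ingredient. For the first, let $\omega$ have the centered law $\mathsf P_{out}$ and let $g\sim\mathcal N(0,1)$ be independent of it. For a scalar $\delta\ge0$, put

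$$
\psi_\delta(s)=\inf\big\{\|\omega+z-\mathbb Ez-sg\|_2:\ z=z(\omega,g)\ge0,\ \mathbb Ez\le\delta,\ \mathbb E[zg]=s\big\}.
$$

Thus $\psi_0(0)=\sigma$, and $\psi_0(s)=\infty$ for $s\neq0$.

For the second, work in a free probability space with faithful trace $\tau$. Let $e_1,\dots,e_q$ be orthogonal projections summing to $1$, with $\tau(e_a)=\pi_a$. Let $S$ be a standard semicircular element free from them. These are the limits of the coordinate projections onto the classes and of a normalized Wigner matrix. A *polynomial* is a real polynomial in $S,e_1,\dots,e_q$. Write

$$
\|B\|_2^2=\tau(B^*B),\qquad |B|_{ab}=\frac{\|e_aBe_b\|_2}{\sqrt{\pi_a\pi_b}},\qquad r\circ B=\sum_{a,b}r_{ab}\,e_aBe_b.
$$

Call a self-adjoint $V$ *nonlinear* if it is orthogonal to every $e_a$ and every $e_aSe_b$.

**Definition 3.2 (Noise threshold).** Set $\Lambda^\star=L(\pi,\delta)\sqrt n$, where

$$
L(\pi,\delta)=\inf\big\{\lambda_{\max}(r\circ S+V):\ V\text{ a nonlinear polynomial},\ r_{ab}=r_{ba}\ge\psi_{\delta_{ab}}(|V|_{ab})\big\}.\tag{III.1}
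$$

This is a convex problem that does not involve $n$. Statements that mention $\Lambda^\star$ assume a profile. Note that $\Lambda^\star$ depends on $\lambda$ through the slack.

### A. No Outliers

**Theorem 1.** Suppose there are no outliers. If

$$\Lambda^\star+\epsilon\sqrt n\le\lambda\le(1-\epsilon)\min\{\rho_{min},\gamma_{min}\},$$

then whp $X^*$ is the unique solution of (I.1). If $\lambda\le\Lambda^\star-\epsilon\sqrt n$ or $\lambda\ge(1+\epsilon)\min\{\rho_{min},\gamma_{min}\}$, then whp $X^*$ is not a solution.

### B. Small Number of Outliers

**Theorem 2.** Suppose there are outliers. If

$$\max\{\Lambda^\star+\epsilon\sqrt n,\ (1+\epsilon)\mu_{out}n_{out}\}\le\lambda\le(1-\epsilon)\min\{\eta_{min},\gamma_{min}\},$$

then whp $X^*$ is the unique solution. If $\lambda\le\max\{\Lambda^\star-\epsilon\sqrt n,\ (1-\epsilon)\mu_{out}n_{out}\}$ or $\lambda\ge(1+\epsilon)\min\{\eta_{min},\gamma_{min}\}$, then whp it is not a solution.

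### C. Large Number of Outliers

**Theorem 3.** Suppose there are outliers. If

$$\Lambda^\star+\epsilon\sqrt n\le\lambda\le(1-\epsilon)\min\{\rho^{out}_{min},\gamma^{out}_{min}\},$$

then whp $\tilde X$ is the unique solution. If $\lambda\le\Lambda^\star-\epsilon\sqrt n$ or $\lambda\ge(1+\epsilon)\min\{\rho^{out}_{min},\gamma^{out}_{min}\}$, then whp it is not a solution.

### D. Any Number of Outliers

**Theorem 4.** Suppose that $\nu_i\ge\epsilon$ for all clusters, $d_{ij}\ge\epsilon$ for all distinct groups, and $\lambda\ge\Lambda^\star+\epsilon\sqrt n$. Then whp the solution equals $X^*$ outside the outlier–outlier block, and that block has rank at most one. The solution is $X^*$ if $\lambda\ge(1+\epsilon)\mu_{out}n_{out}$, and $\tilde X$ if $\lambda\le(1-\epsilon)\mu_{out}n_{out}$.

Part of the gain needs neither a profile nor identical laws. Let $n_{max}$ be the largest group size.

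**Proposition 1.** Let the entries be independent and in $[0,1]$, with the above means and variance but otherwise arbitrary laws. Fix $\theta\in[0,1]$. The conclusions of Theorem 4 hold if $\nu_i\ge\epsilon$ for all clusters, $d_{ij}\ge\theta(1-\mu_{out})+\epsilon$ for all distinct groups, and

$$\lambda\ge2\sigma\big((1-\theta)\sqrt n+\theta\sqrt{n_{max}}\big)+\epsilon\sqrt n.$$

### E. Value of the Threshold

Write $L(\delta)$ when $q=1$, and $x_\pm=\max\{\pm x,0\}$.

**Theorem 5.**

(a) $L=2\sigma$ if one group contains $n-o(n)$ points. For every other profile, $0\le L<2\sigma$.

(b) For every noise law, $(2\sigma-L(\delta))/\delta\to\infty$ as $\delta\downarrow0$.

(c) Let the noise be Gaussian. For $\beta\in(-2,2)$, put $\alpha=\tau(S(S-\beta)_+)$ and define $k$ by $\mathbb P(g\le k)=\alpha$. Put $m_\pm=\tau((S-\beta)_\pm)$, $p_\pm=\mathbb E(g+k)_\pm$, and

$$w_1=\frac{\alpha(1-\alpha)-m_+m_-}{\alpha^2},\qquad w_2=\frac{\alpha(1-\alpha)-p_+p_-}{(1-\alpha)^2}.$$

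Then the graph of $L$ on $(0,\infty)$ is traced by

$$
\delta=\sigma p_+\sqrt{\frac{1+w_1}{1-w_1w_2}},\qquad L(\delta)=\sigma m_-\sqrt{\frac{1+w_2}{1-w_1w_2}}.\tag{III.2}
$$

**Corollary 1.** Suppose there are no outliers, and all clusters have size $(c+o(1))\sqrt n$ and mean $\mu_{out}+\Delta$, with $c,\Delta>0$. Assume $L(\Delta)>0$, as always holds for Gaussian noise. Then

$$c^\star:=\inf_{0<\delta<\Delta}\frac{L(\delta)}{\Delta-\delta}<\frac{2\sigma}{\Delta}.$$

If $c>c^\star$, some choice of $\lambda$ recovers $X^*$ whp. If $c<c^\star$, every deterministic choice fails whp.

### F. Discussion

1) **Smallest Cluster.** In the setting of Corollary 1, the guarantee of [1] requires $c>2\sigma/\Delta$. That constant is never the true one.

2) **Outliers.** With few outliers, [1] requires $\lambda>2\sigma\sqrt n+\mu_{out}n_{out}$. None of its guarantees applies when $\mu_{out}n_{out}-1\le\lambda\le\mu_{out}n_{out}+2\sigma\sqrt n$. Theorem 4 has no such gap. When almost all points are outliers, Theorems 3 and 5(a) show that $2\sigma\sqrt n$ is exact.

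3) **General Cluster Sizes.** The recovery proof uses only $d_{ij}\ge\delta_{ab}-o(1)$, and the failure proof only $d_{ij}\le\delta_{ab}+o(1)$. Suppose the slacks are at least $\epsilon$ and all but boundedly many groups have size $o(n)$. Rounding the $\nu_i$ down and up to a fine grid gives, along subsequences, two profiles whose thresholds are arbitrarily close, by (B.1) below. So a continuum of cluster sizes is covered as well.

4) **Scope.** The results concern Program I.1, not all efficient algorithms. We give no rate for the probabilities and no statement exactly at the thresholds.

### G. Proof Outline

Recovery reduces to finding a matrix $M$ with $M\ge W-d$ between groups and largest eigenvalue below $\lambda$. Taking $M=W$ gives $2\sigma\sqrt n$.

We instead alternate between an entrywise map and a matrix polynomial, each with its linear part removed. The first produces semicircular spectra, and the second produces Gaussian entries (Appendix C). Averaging the iterates satisfies both constraints up to an error of Frobenius norm $o(n)$. That error splits into a part with small entries and a part with small operator norm, and each constraint absorbs one part (Appendices D and E). The same construction, applied to the dual of (III.1), gives a descent direction below the threshold (Appendices B and F).

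## IV. Numerical Examples

The table evaluates (III.2) at three points, rounded to three decimals. Each point bounds $c^\star$ for the stated separation. These are values of the formula, not simulations.

| $\beta$ | $\delta/\sigma$ | $L(\delta)/\sigma$ | $\Delta/\sigma$ | $c^\star$ is at most | constant in [1] |
|---|---|---|---|---|---|
| $1$ | 0.103 | 1.144 | 0.5 | 2.89 | 4 |
| $0$ | 0.476 | 0.523 | 1 | 1.00 | 2 |
| $-1$ | 1.268 | 0.148 | 2 | 0.21 | 1 |

A slack of about $\sigma/10$ already lowers the noise threshold by more than 40%.

## V. Related Works

**Convex Similarity Clustering.** The program, the densities and the upper endpoints are due to [1]. Our multipliers for the row constraints follow [1] and Ames [2]. Pirinen and Ames [3] treat heterogeneous and sparse weights with a known number of clusters. Their conditions, like those of Chen and Xu [4], hold up to constants.

**Sharp Thresholds for Relaxations.** Sharp constants are known for boundedly many communities [5], [6] and for one hidden community of size $\omega(n/\log n)$ [7]. Guo, Fang and Lu [8] recently found the tightness boundary for logarithmically many equal communities in sparse graphs, where the bulk threshold is still the norm of the noise. None of these results gives the constant for order $\sqrt n$ clusters with a fixed noise law.

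**The Lovász Theta Function.** The closest work in technique is that of Potechin and Xu [9], who proved $\vartheta(G(n,\frac12))=(1+o(1))\sqrt n$. Feige and Grinberg [10] had earlier conjectured a bound below $2\sqrt n$. The construction in [9] alternates a spectral function with an entrywise correction. It rests on the facts that certain graph matrices are freely semicircular and that Chebyshev polynomials correspond to their concatenations. Lemma 2(b) is a version of these facts with several classes and nonlinear entrywise maps. We need only moments of fixed order, because Lemma 4 replaces sharp norm bounds.

**Other Tools.** Lemma 2(a) follows the Gaussian diagram calculus of Jones and Pesenti [11]. Removing the linear part of each map is the idea of orthogonal AMP [12]. Gaussian and semicircular variables also appear together in ellipsoid fitting, where approximate feasibility [13] preceded exact feasibility [14], [15], and in matrix discrepancy [16]. The separation of large and small coordinates in Lemma 4 is in the spirit of [17].

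## VI. Conclusions

We have determined, to leading order, both ends of the range of regularizers for which Program I.1 recovers a planted clustering, with or without outliers. The lower end depends on the noise law and on the slack between groups. The width of the transition, and a data-driven choice of $\lambda$ attaining $c^\star$, remain open.

## Appendix A. Conventions and Standard Facts

It suffices to argue along a further subsequence of any subsequence. So assume that $\mu_{out}n_{out}/\lambda\to\kappa\in[0,\infty]$, and that any group forming a whole class has a fixed law. An outlier group of size $o(n)$ is placed in $\mathcal C_0$. Bounds on random quantities hold whp, and $\|\cdot\|$ is the operator norm. We use Sion's minimax theorem [18] and the following facts.

- **(F1)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. By a net argument, a centered $m\times m$ matrix that is $O(1)$-Lipschitz in Frobenius norm has norm $O(\sqrt m+t)$ except with probability $2e^{-t^2}$. The same norm bound holds for independent centered sub-Gaussian entries [19].
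- **(F2)** A symmetric $m\times m$ matrix with independent, centered, uniformly sub-Gaussian entries of variance at most $v^2$ has norm at most $(2v+o(1))\sqrt m$ whp ([20], after truncation).
- **(F3)** A Lipschitz scalar function acts on self-adjoint elements with the same Lipschitz constant in Frobenius norm and in $\|\cdot\|_2$.
- **(F4)** Gaussian moments are sums over pairings. For products of Hermite polynomials, pairs inside one factor are omitted [21]. The moment $\tau(e_{a_1}S\cdots e_{a_k}S)$ is a sum over noncrossing pairings. Each pairing folds the $k$-cycle into a tree. It contributes the product of $\pi_a$ over the tree's vertices if identified vertices have equal classes, and zero otherwise [22].

## Appendix B. The Variational Problem

Let $\delta>0$. The function $\psi_\delta$ is convex and even. It is finite, as multiples of $z=1_{\{g>t\}}$ with large $t$ show. Hence it is continuous, and nondecreasing on $[0,\infty)$.

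Since $\|(g-1)_+\|_2<\frac12$, any feasible $z$ has $s\le\delta+\frac12\|z\|_2$. The triangle inequality then gives $s\le\psi_\delta(s)+\sigma+3\delta$.

For $0<\theta<1$, replacing $(r,V,z)$ by $(\theta r+(1-\theta)\sigma,\theta V,\theta z)$ gives

$$L(\pi,\theta\delta)\le\theta L(\pi,\delta)+2\sigma(1-\theta).\tag{B.1}$$

**Proof of Theorem 5.** (a) Since $\tau(r\circ S+V)=0$, we have $L\ge0$. If $q=1$ and $\delta=0$, the constraints force $V=0$ and $r\ge\sigma$, so $L=2\sigma$.

For $\delta>0$, a small multiple of $z=\omega_-$ shows that $\psi_\delta(0)<\sigma$. So for some $\theta<1$ we may take $V=0$, with $r_{ab}=\theta\sigma$ where $\delta_{ab}>0$ and $r_{aa}=\sigma$ elsewhere. As $\|e_aSe_a\|=2\sqrt{\pi_a}$, this gives
$$L\le2\sigma\Big(\theta+(1-\theta)\max_{a:\,\delta_{aa}=0}\sqrt{\pi_a}\Big)<2\sigma$$
for every other profile. An empty maximum is zero.

(b) Fix $t>0$. Take $V=-s(S^2-1)$ and $z=s(g-t)_+/\mathbb P(g>t)$. Then $\|V\|_2=\mathbb E[zg]=s$ and $\mathbb Ez\le s/t$. Since $z$ is independent of $\omega$, we may take $r=\sigma+O_t(s^2)$. Hence $L(s/t)\le2\sigma-3s+O_t(s^2)$ for small $s$, and $t$ is arbitrary.

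(c) With a common remainder $R$ orthogonal to $1$ and $S$,
$$(S-\beta)_+=m_++\alpha S+R,\qquad (S-\beta)_-=m_--(1-\alpha)S+R.$$
Their product is zero, so $\|R\|_2^2=\alpha^2w_1$. Likewise $(g+k)_+-p_+-\alpha g$ has squared norm $(1-\alpha)^2w_2$. The definitions give $w_1w_2<1$, so there are $t,v>0$ with
$$v^2=\sigma^2+t^2w_1,\qquad t^2=\sigma^2+v^2w_2.$$
The claim is that $L(\delta)=tm_-$ at $\delta=vp_+$. Put
$$r=t(1-\alpha),\quad V=-tR,\quad s=t\alpha\sqrt{w_1},\quad\zeta=vk+(s/\alpha)g-\omega,\quad z=\zeta_+.$$
Then $\zeta\sim\mathcal N(vk,v^2)$, $\mathbb Ez=\delta$ and $\mathbb E[zg]=s=\|V\|_2$. The variable $U=\omega+z-\delta-sg$ has squared norm $(1-\alpha)^2(\sigma^2+v^2w_2)=r^2$. Also $rS+V=t(m_--(S-\beta)_-)\preceq tm_-$. Uniform polynomial approximation gives $L\le tm_-$.

For the reverse inequality, note that $U=\zeta_--\mathbb E\zeta_-+r\sqrt{w_1}\,g$. Let $z'$ be feasible for $\psi_\delta(s')$, with corresponding variable $U'$. Since $U\perp1,g$ and $\zeta_-z=0$,
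$$\mathbb E[U(U'-U)]=\mathbb E[U(z'-z)]\ge r\sqrt{w_1}(s'-s).$$
So $\psi_\delta(s')\ge r+\sqrt{w_1}(s'-s)$. Testing a feasible $r'S+V'$, with $s'=\|V'\|_2$, against $(S-\beta)_+$ gives
$$m_+\lambda_{\max}(r'S+V')\ge\alpha(r'-\sqrt{w_1}s')\ge\alpha(r-\sqrt{w_1}s)=tm_+m_-.$$

Finally, $\delta\ge\sigma p_+\to\infty$ as $\beta\downarrow-2$. As $\beta\uparrow2$ we have $\alpha\to0$, $w_1\le1/\alpha$ and $p_+,w_2=o(\alpha)$, so $\delta\to0$. By continuity every $\delta>0$ occurs. ∎

**Lemma 1 (Duality).** Let $\ell<L(\pi,\delta)$. There exist:

- a polynomial $D+x\circ S+R\succeq0$, with $D=\sum_a c_ae_a$, $\tau(D)=1$, $x_{ab}\ge0$ and $R$ nonlinear;
- variables $N_{ab}=|R|_{ab}\,g+U_{ab}(\omega,g)$, with $U_{ab}\perp1,g$ and $\|U_{ab}\|_2\le x_{ab}$;
- constants $\theta_{ab}\ge0$, with $N_{ab}\ge-\theta_{ab}$ whenever $\delta_{ab}>0$,

such that
$$\sum_{a,b}\pi_a\pi_b\big(\mathbb E[\omega N_{ab}]-\delta_{ab}\theta_{ab}\big)\ge\ell.\tag{B.2}$$
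In a term with $\delta_{aa}=0$, $\omega$ may have any centered law of variance $\sigma^2$.

*Proof.* Let $\mathcal K$ be the set of elements $r\circ S+V$ satisfying the constraints of (III.1), with $V$ now allowed in the $\|\cdot\|_2$-completion. It is closed and convex. Call a polynomial $X\succeq0$ with $\tau(X)=1$ a *state*.

*Step 1: no $B\in\mathcal K$ has $\tau(XB)\le\ell$ for every state.* Suppose one does. Put $Y=\ell-B$ and take self-adjoint polynomials $Y'_k\to Y$. Testing $Y$ against $(Y_k')_-$, a norm limit of positive polynomials, gives $\|(Y'_k)_-\|_2\le\|Y-Y'_k\|_2$. Fix $0<c<L-\ell$. Then $Y_k=(Y'_k)_++c\to Y+c$.

If $\delta_{aa}=0$, then $T_a=e_a(Y+c)e_a=(\ell+c)e_a-r_{aa}e_aSe_a$ is a polynomial, and $T_a\succeq ce_a$. Let $F_k$ be block diagonal, with block $T_a^{1/2}(e_aY_ke_a)^{-1/2}$ for these $a$ and $e_a$ otherwise. The $F_k$ are uniformly bounded and tend to $1$ in $\|\cdot\|_2$, by (F3). Therefore
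$$B_k=\ell+c-F_kY_kF_k^*\preceq\ell+c$$
tends to $B$ in $\|\cdot\|_2$, and agrees with $B$ on every block with $\delta_{aa}=0$.

Remove the components of $B_k$ along the $e_a$, which are $o(1)$. Approximate its nonlinear part in operator norm by a nonlinear polynomial with the same zero blocks. By continuity of $\psi$, increasing the coefficients of $e_aSe_b$ by $o(1)$ makes the result feasible in (III.1). This gives $L\le\ell+c$, a contradiction.

*Step 2: one state suffices.* The sets $\{B\in\mathcal K:\tau(XB)\le\ell\}$ are weakly closed. The one for $X=1+S/2$ is weakly compact, since its inequality bounds $r$ and hence $V$. By Step 1, finitely many of these sets have empty intersection. Finite-dimensional separation gives a convex combination $X=D+x\circ S+R$ of the corresponding states with $\tau(XB)\ge\ell$ on $\mathcal K$.

Since $r$ is unbounded above, $x_{ab}\ge0$. Put $y_{ab}=|R|_{ab}$. Taking each block of $V$ to be a nonpositive multiple of the block of $R$ gives
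$$\sum_{a,b}\pi_a\pi_b\phi_{ab}\ge\ell,\qquad\phi_{ab}=\inf_{s:\,\psi_{\delta_{ab}}(s)<\infty}\big(x_{ab}\psi_{\delta_{ab}}(s)-y_{ab}s\big).$$
In particular, each $\phi_{ab}$ is finite.

*Step 3: the entrywise dual.* Drop the indices. If $\delta=0$, take $U=x\omega/\sigma$ and $\theta=0$. Otherwise let $U$ range over the weakly compact set $\{U\perp1,g:\|U\|_2\le x\}$, and $z$ over $\{z\ge0:\mathbb Ez\le\delta\}$. By minimax,
$$\phi=\max_U\inf_z\big(\mathbb E[U\omega]+\mathbb E[(U-yg)z]\big)=\max_U\big(\mathbb E[U\omega]-\delta\operatorname{ess\,sup}(yg-U)\big).$$
Take a maximizer, let $\theta$ be the essential supremum, and replace $g$ by $-g$. ∎

## Appendix C. Two Limit Laws

Attach to each pair of distinct points an independent standard Gaussian vector $\xi_{uv}$ of fixed dimension, with first coordinate $\xi^0_{uv}$. In Appendices C and D, matrices are indexed by $\mathcal C=\mathcal C_1\cup\dots\cup\mathcal C_q$. They are functions of $\xi$, equivariant under class-preserving permutations. The letters $a,b$ denote the classes of $u,v$, and $e_a$ also denotes the coordinate projection onto $\mathcal C_a$.

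Write $B\approx B'$ if $\mathbb E\|B-B'\|_F^2=o(n^2)$. Call a symmetric matrix *tame* if it is $O(1)$-Lipschitz in $\xi$ for the Frobenius norm.

A *diagram* is a finite simple graph with two ordered roots, a class at each vertex, and a bounded centered function $f_e$ on each edge. If it has $m$ inner (non-root) vertices, its matrix has entries
$$n^{-m/2}\sum_\iota\prod_ef_e(\xi_{\iota(e)}).$$
The sum is over injective class-respecting maps $\iota$ sending the roots to $(u,v)$. Define two families recursively:

- A single edge is *parallel*.
- Joining two or more parallel diagrams end to end gives a *series* diagram.
- Gluing two or more diagrams at both roots gives a *parallel* diagram, provided all are series except for at most one single edge.

By induction, deleting one vertex leaves every other vertex connected to a remaining root. Hence a parallel diagram has no cut vertex. A series diagram has no edge between its roots, and its inner vertices induce a nonempty connected graph.

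A symmetric matrix is of *series* (or *parallel*) *type* if fixed linear combinations of such diagram matrices approximate it arbitrarily well in $\limsup n^{-2}\mathbb E\|\cdot\|_F^2$. Let $\chi$ clip a real number to $[-2,2]$.

**Lemma 2.**

(a) Let $G$ be of series type with $\mathbb EG_{uv}^2\to v_{ab}^2$. Then $(\xi_{uv},G_{uv})$ converges in law to $(\xi,v_{ab}g)$, with $g$ independent of $\xi$. If the $f_{ab}=f_{ba}$ are Lipschitz and $f_{ab}(\xi,v_{ab}g)\perp1,g$, then the matrix $(f_{ab}(\xi_{uv},G_{uv}))$, with zero diagonal, is of parallel type.

(b) Let $P$ be of parallel type with $\mathbb EP_{uv}^2\to1$. Put $\hat S=\chi(P/\sqrt n)$, with $\chi$ applied to the eigenvalues. Then $\sqrt n\hat S\approx P$, and $n^{-1}\mathbb E\operatorname{tr}B(\hat S)\to\tau(B)$ for every polynomial $B$. If $V$ is a nonlinear polynomial, then $\sqrt nV(\hat S)$ is of series type with $v_{ab}=|V|_{ab}$.

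*Proof.* All maps involved are Lipschitz uniformly in $n$. So we may assume that $G$ and $P$ are finite combinations of diagrams, symmetrized and rescaled blockwise to have the stated limiting variances. In a moment expansion, a term vanishes unless every image edge is used by at least two factors.

(a) The entry $G_{uv}$ is independent of $\xi_{uv}$. Consider a product of $(u,v)$ entries of series diagrams. In a nonzero term, each image of an inner vertex is used at least twice. By the normalization, only terms in which each is used exactly twice survive in the limit.

In such a term, two factors sharing an inner vertex share all edges at that vertex. By connectivity they have the same image. The limit is therefore a sum over pairings of factors, which proves the Gaussian limit.

Gluing $k$ copies of $G$ at both roots, and expanding multilinearly, excludes exactly the pairs among these copies. By (F4), the resulting entry differs by $o(1)$ in $L^2$ from $v_{ab}^kH_k(G_{uv}/v_{ab})$, where $H_k$ is the monic Hermite polynomial.

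Now approximate $f_{ab}(\xi,v_{ab}g)$ in $L^2$ by a finite sum $\sum_kf_k(\xi)H_k(g)$, with every $f_k$ bounded and $f_0,f_1$ centered. If $v_{ab}=0$, only $k=0$ is needed. Convergence of moments transfers the approximation to $G_{uv}$. Split each $f_k$ into its mean and a centered part, which labels an edge between the roots. Every resulting diagram is parallel.

(b) Put $\hat P=P/\sqrt n$, and expand $n^{-1}\mathbb E\operatorname{tr}(e_{a_1}\hat P\cdots e_{a_k}\hat P)$. Let the $i$th diagram have $m_i$ inner vertices and image $H_i$, and let $H=\bigcup_i H_i$. This pattern contributes $O(n^{|H|-1-\sum_i(m_i+1)/2})$, where $|H|$ counts vertices. For every spanning tree $\mathcal T$ of $H$,
$$2(|H|-1)\le\sum_i|E(\mathcal T)\cap E(H_i)|\le\sum_i(m_i+1).$$
So a pattern survives only if both inequalities are equalities for every $\mathcal T$.

In that case every edge lies in exactly two of the $H_i$. Moreover, no cycle has edges both inside and outside $H_i$, since exchanging two such edges in a suitable spanning tree would change $|E(\mathcal T)\cap E(H_i)|$. As $H_i$ has no cut vertex, it is a biconnected component of $H$ (bridges included). Each component occurs twice.

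The trace describes a closed walk in the incidence tree of vertices and biconnected components. Such a walk crosses each edge equally often in both directions. Hence the two occurrences of a component have the same roots in opposite order, and distinct components meet only at roots. The roots thus trace a tree with each edge used twice, which is a noncrossing pairing. Summing over the diagrams in one pair gives $\lim\mathbb E[P_{uv}P_{vu}]=1$. By (F4), the moments converge to those of $\tau$.

In particular, $n^{-1}\mathbb E\operatorname{tr}|\hat P-\hat S|^p\to0$ for all $p\ge1$. By Hölder's inequality we may exchange $\hat P$ and $\hat S$ in polynomials.

Define $w(a_0)=e_{a_0}$, $w(a_0,a_1)=e_{a_0}Se_{a_1}$, and
$$w(a_0,\dots,a_k)=e_{a_0}S\,w(a_1,\dots,a_k)-\pi_{a_1}1_{\{a_0=a_2\}}w(a_2,\dots,a_k).$$
These span the polynomials. By induction, in any trace $w$ omits exactly the pairings with a pair inside $w$. Indeed, if the later letters have no internal pair, the first can pair internally only with the second, and the subtracted term removes that case. It follows that the words with $k\ge2$ are orthogonal to those with $k\le1$. So $V$ is a combination of the former.

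Let $C$ be the sum defining $e_{a_0}\hat P\cdots\hat Pe_{a_k}$, restricted so that the diagrams overlap only at consecutive roots. By the description of surviving patterns, this restriction also omits exactly the internal pairs. Expanding the square gives $n^{-1}\mathbb E\|w(\hat P)-C\|_F^2\to0$. For $k\ge2$, $\sqrt nC$ is a combination of series diagrams. The values $v_{ab}$ follow from convergence of traces and equivariance. ∎

## Appendix D. From the Limit to Matrices

**Lemma 3 (Realization).** Let $B=r\circ S+V$, with $r_{ab}>0$ and $V$ a nonlinear polynomial. Suppose $\varsigma B\preceq D=\sum_a c_ae_a$ for a sign $\varsigma$. Let $N_{ab}(\xi^0,g)=s_{ab}g+U_{ab}$ be bounded, Lipschitz and symmetric in $a,b$, with
$$U_{ab}\perp1,g,\qquad\|U_{ab}\|_2\le r_{ab},\qquad s_{ab}\ge|V|_{ab}.$$
For each $\epsilon'>0$ there is a tame matrix $M$ with zero diagonal such that:

(i) each $M_{uv}$, $u\ne v$, is an average of values of $N_{ab}(\xi^0_{uv},\cdot)$;

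(ii) $\mathbb E[M_{uv}f(\xi^0_{uv})]\to\mathbb E[N_{ab}f(\xi^0)]$ for all $f\in L^2$;

(iii) $M\approx M'$, where surely $\|M'\|=O(\sqrt n)$ and $\varsigma M'\preceq\sqrt n(D+\epsilon'I)$.

*Proof.* Let $P_0$ and $\zeta_t,\zeta'_t$, $1\le t\le T$, be Gaussian Wigner matrices with zero diagonal, formed from unused coordinates of $\xi$. With coefficients computed blockwise and $S_t=\chi(P_t/\sqrt n)$, define
$$
\begin{aligned}
G_t&=\sqrt n\,V(S_{t-1}),\\
\Gamma_t&=s^{-1}\circ\big(G_t+\sqrt{s^2-|V|^2}\circ\zeta'_t\big),\\
P_t&=r^{-1}\circ\big(U(\xi^0,\Gamma_t)+\sqrt{r^2-\|U\|_2^2}\circ\zeta_t\big).
\end{aligned}
$$
On blocks with $s_{ab}=0$ use $\Gamma_t=\zeta_t'$; there $G_t\approx0$. By Lemma 2 and induction, each $G_t$ is of series type with variances $|V|_{ab}^2$, and each $P_t$ is of parallel type with unit variances. The orthogonality needed in Lemma 2(a) holds because, in the Gaussian limit, the conditional mean of an entry of $G_t$ given that of $\Gamma_t$ is linear.

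Put $M=T^{-1}\sum_{t=1}^TN(\xi^0,\Gamma_t)$. It is tame and satisfies (i) and (ii). The $t$th summand is $\approx\sqrt n(V(S_{t-1})+r\circ S_t)$ plus a fixed blockwise combination of $\zeta_t$ and $\zeta'_t$. Shifting the index gives
$$M\approx\frac{\sqrt n}T\sum_{t=0}^{T-1}B(S_t)+\frac{\sqrt n}T\,r\circ(S_T-S_0)+\bar\zeta,$$
where $\bar\zeta$ has independent centered Gaussian entries of variance $O(1/T)$.

By Lemma 2(b), $\sqrt n(\varsigma B(S_t)-D)_+\approx0$. Remove these positive parts, and clip the spectrum of $\bar\zeta$ at $O(\sqrt{n/T})$. For a large fixed $T$, this gives $M'$. ∎

*Smoothing.* We will apply Lemma 3 to square-integrable data. A centered function can be approximated in $L^2$ by centered bounded Lipschitz functions, and a nonnegative one by nonnegative bounded Lipschitz functions. If the coefficient $s$ of $g$ is positive, rescaling by a factor near one restores it. If $s=0$, reflecting $g$ if necessary keeps it nonnegative. A small increase of $r$ then restores the hypotheses. All means, correlations and spectral bounds change arbitrarily little.

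**Lemma 4 (Splitting).** If $R$ is tame and $R\approx0$, then whp $R=R'+R''$, with both parts symmetric, $\max_{u,v}|R'_{uv}|=o(1)$ and $\|R''\|=o(\sqrt n)$. We may take $R'=0$ on any block $\mathcal C_a\times\mathcal C_a$ where $R=0$.

*Proof.* By equivariance, each row has expected squared norm $o(n)$. By (F1), if $\theta\to0$ slowly enough, whp all rows have norm at most $\theta^2\sqrt n$. Replace $R$ by its Frobenius projection onto the convex set of symmetric matrices with this property. This preserves the hypotheses and whp changes nothing.

Let $\Theta_{uv}=\operatorname{sign}(R_{uv})(|R_{uv}|-\theta)_+$. Throughout the convex set, each row has at most $\theta^2n$ entries of modulus at least $\theta$. So for $\|x\|_2\le2$ and $\|y\|_\infty\le(\theta n)^{-1/2}$, the squared gradient of $x^T\Theta y$ with respect to $R$ is at most $4\theta$. Thus $x^T\Theta y$ is $O(\sqrt\theta)$-Lipschitz in $\xi$.

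Take a $\frac14$-net of the unit sphere with at most $9^n$ points. Write each as $x=x'+x''$, where $x'$ keeps the at most $\theta n$ coordinates of modulus above $(\theta n)^{-1/2}$. For $\bar\Theta=\Theta-\mathbb E\Theta$,
$$x^T\bar\Theta x=x'^T\bar\Theta x'+(2x'+x'')^T\bar\Theta x''.$$
The last term is $O(\sqrt{\theta n})$ uniformly over the net. The first is $O(\sqrt{n\theta\log(1/\theta)})$, by (F1) and a union bound over supports. Hence $\|\bar\Theta\|=o(\sqrt n)$.

The entries of $R-\Theta$ and the off-diagonal entries of $\mathbb E\Theta$ are $o(1)$. Let $R'$ be their sum. The diagonal of $\mathbb E\Theta$ is $o(\sqrt n)$, so $\|R-R'\|=o(\sqrt n)$. On a diagonal block where $R=0$, reset both parts to zero. This at most doubles $\|R''\|$. ∎

## Appendix E. Recovery

The objective of (I.1) is strictly convex, and $(I+\mathbf 1\mathbf 1^T)/(2n+2)$ is strictly feasible. So a feasible $X$ is the unique solution if and only if there are $Y\succeq0$, $Z\ge0$ and a vector $\boldsymbol\nu\ge0$ with
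$$
\begin{gathered}
Y+Z=\lambda I+X-A+\boldsymbol\nu\mathbf 1^T+\mathbf 1\boldsymbol\nu^T,\\
YX=0,\qquad\langle Z,X\rangle=0,\qquad\boldsymbol\nu^T(X\mathbf 1-\mathbf 1)=0.
\end{gathered}\tag{E.1}
$$

Call $M$ *flat* if, uniformly over rows and clusters, the row's entries in the cluster have average $o(1)$ and average modulus $O(1)$. Require the same for the outlier group when $n_{out}/\log n\to\infty$. By concentration and a union bound, matrices with independent centered sub-Gaussian entries are flat. So are the matrices of Lemma 3, by (i), (ii) and (F1).

**Lemma 5 (Certificate).** Suppose $\lambda\ge\epsilon\sqrt n$ and $\nu_i\ge\epsilon$ for all clusters. Suppose that, for a constant $c>0$, a flat symmetric $n\times n$ matrix $M$ satisfies whp:

1) $M=W$ within groups;
2) $M_{uv}\ge W_{uv}-d_{ij}+c$ between distinct groups $i,j$;
3) $y^TMy\le(1-c)\lambda\|y\|_2^2$ for all $y$ orthogonal to the cluster indicators.

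Then the conclusions of Theorem 4 hold.

*Proof.* On each group $j$ we first solve (E.1) with $Z=0$, obtaining $X_j$, $Y_j$ and the entries of $\boldsymbol\nu$. We also find a projection $Q_j$ such that
$$Q_jX_j=0,\quad Y_j\succeq Q_j\big((1-o(1))\lambda I-W_{jj}\big)Q_j,\quad\boldsymbol\nu(u)\ge\nu_j-o(1).\tag{E.2}$$
It will be either $I$ or $I-xx^T$, with $x$ a unit vector whose entries are $(1+o(1))/\sqrt{n_j}$.

*Clusters, and outliers when $\kappa>1$.* Take $X_j=\mathbf 1\mathbf 1^T/n_j$, $Q_j=I-X_j$, and
$$\boldsymbol\nu(u)=\frac{(A_{jj}\mathbf 1)_u}{n_j}-\frac{\mathbf 1^TA_{jj}\mathbf 1}{2n_j^2}-\frac{\lambda+1}{2n_j}=\nu_j+o(1)>0.$$
Then $Y_j\mathbf 1=0$, so $Y_j=Q_j(\lambda I-W_{jj})Q_j$. This is positive semidefinite by conditions 1 and 3.

*Outliers when $\kappa=0$.* Take $X_j=0$, $\boldsymbol\nu=0$ and $Q_j=I$. Both $\|A_{jj}\|$ and $\|W_{jj}\|$ are $o(\lambda)$, which gives (E.2).

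*Outliers when $0<\kappa\le1$.* Here $m=n_{out}\asymp\lambda$, $\nu_j\to0$ and $\|W_{jj}\|=O(\sqrt m)$. Solve (I.1) on this block without the constraint $X\ge0$, and let $Y_j,\boldsymbol\nu$ be its multipliers. We must show that $X_j\ge0$.

On $\mathbf 1^\perp$ the quadratic form of $Y_j$ is at least $(1-o(1))\lambda$, and hence so is its second smallest eigenvalue. Let $x$ be a unit eigenvector for the smallest eigenvalue $y_0\ge0$, with $\mathbf 1^Tx\ge0$. Then $X_j=txx^T$ for some $t\ge0$, and (E.2) holds with $Q_j=I-xx^T$. For a scalar $c'$,
$$\lambda'x=c'\mathbf 1+W_{jj}x-(\mathbf 1^Tx)\boldsymbol\nu,\qquad\lambda'=\lambda+t-y_0.\tag{E.3}$$
If $t>0$, then $y_0=0$. If $t=0$, then $\boldsymbol\nu=0$ and $\lambda'=\lambda_{\max}(A_{jj})$. In both cases $\lambda'=\Omega(m)$.

By complementary slackness, $\boldsymbol\nu$ is supported on the largest coordinates of $x$. Let $x^\perp$ be the component of $x$ orthogonal to $\mathbf 1$, so that $\boldsymbol\nu^Tx^\perp\ge0$. Multiplying (E.3) by $x^\perp$ gives $\|x^\perp\|_2\le\|W_{jj}\|/\lambda'=O(m^{-1/2})$. It follows that $\|W_{jj}x\|_\infty=O(\sqrt{\log m})$.

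If $x_u>x_v$, then $\boldsymbol\nu(v)=0$, and (E.3) gives $x_u-x_v=O(\sqrt{\log m}/m)$. So every entry of $x$ is $(1+o(1))/\sqrt m$, and $X_j\ge0$. If $\kappa<1$, then $A_{jj}\preceq\lambda I$, which forces $X_j=0$.

*Assembly.* For $i\ne j$ put $X_{ij}=0$ and $Y_{ij}=-Q_iM_{ij}Q_j$, and define $Z_{ij}$ by (E.1). Flatness gives $Y_{ij}=-M_{ij}+o(1)$ entrywise. Hence
$$Z_{uv}\ge d_{ij}+M_{uv}-W_{uv}-o(1)>0.$$
With $Q=\bigoplus_jQ_j$, (E.2) gives $Y\succeq Q((1-o(1))\lambda I-M)Q\succeq0$. Complementary slackness holds by construction. ∎

**Proof of Proposition 1.** Lemma 5 does not use identical laws. Apply it with $M=W$ within groups and $M=(1-\theta)W$ between them. Condition 2 holds because $W_{uv}\le1-\mu_{out}$ between groups. Condition 3 follows from (F1) and (F2), since $M=(1-\theta)W+\theta\bigoplus_jW_{jj}$. ∎

**Proof of Theorem 4.** Call a group *small* unless it forms one of the classes $\mathcal C_1,\dots,\mathcal C_q$. Using quantile transforms, write $W_{uv}=h_{ab}(\xi^0_{uv})$ for all $u\ne v$ not in the same small group. Here $h_{ab}$ generates the centered law $\mathsf P_{out}$, except on the diagonal block of a one-group class, where it generates that group's noise. Let $\tilde W$ be given by this formula for all $u\neq v$, with zero diagonal.

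*Step 1: an approximate certificate.* Put $\ell=L+\epsilon/3$. By (B.1), there is a feasible $B=r\circ S+V$ with $\lambda_{\max}(B)<\ell$, with witnesses $z_{ab}$ satisfying $\mathbb Ez_{ab}<\delta_{ab}$ when $\delta_{ab}>0$ and $z_{ab}=0$ otherwise.

Smooth $h,z$ to $h',z'$. Let $W'=h'(\xi^0)$, set to zero on the diagonal and on $\mathcal C_0\times\mathcal C_0$. By (F2) we can arrange $\|\tilde W-W'\|\le\epsilon\sqrt n/3$. Lemma 3 with $N=h'+z'-\mathbb Ez'$ gives a flat tame $M^0$ on $\mathcal C$ and a constant $c>0$ such that:

- $M^0_{uv}\ge W'_{uv}-\delta_{ab}+c$ where $\delta_{ab}>0$;
- $M^0=W'$ on blocks with $\delta_{aa}=0$;
- $M^0\approx M'\preceq(\ell-c)\sqrt nI$, with $\|M'\|=O(\sqrt n)$.

*Step 2: the remainder class and blocks without slack.* Let $H$ be the $\mathcal C\times\mathcal C_0$ block of $W'$, with singular values clipped at a large multiple of $\sqrt n$. Clipping is a Frobenius projection onto a convex set, and whp changes nothing. Put
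$$T=\ell I-M^0/\sqrt n-HH^T/(\ell n).$$
Then $\sqrt nT$ is tame. Since $H$ has rank $o(n)$, we have $\sqrt nT\approx\ell\sqrt nI-M'$.

Suppose $\delta_{aa}=0$. Compressing $B$ to $e_a$ gives $\ell>2\sigma\sqrt{\pi_a}$. The block $T_{aa}$ is a Schur complement in the restriction of $\ell I-W'/\sqrt n$ to $\mathcal C_a\cup\mathcal C_0$. So, for $h'$ close enough to $h$, (F2) places its spectrum in a fixed compact subinterval of $(0,\infty)$.

Let $f$ clip to such an interval, chosen also to contain the spectrum of $\ell I-M'/\sqrt n$. Let $F$ be block diagonal, with blocks $f(T_{aa})^{1/2}(f(T)_{aa})^{-1/2}$ where $\delta_{aa}=0$, and $I$ elsewhere. By (F3), $\sqrt nf(T)\approx\sqrt nT$ and $\sqrt n(F-I)\approx0$. As $F$ and $f(T)$ are bounded,
$$R=\sqrt n\big(Ff(T)F^T-T\big)$$
is tame and $R\approx0$. Whp it vanishes on every block with $\delta_{aa}=0$.

Split $R=R'+R''$ by Lemma 4, and put $M^1=M^0-R'$. Then
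$$\ell\sqrt nI-M^1-\frac{HH^T}{\ell\sqrt n}=\sqrt nFf(T)F^T-R''\succeq-o(\sqrt n)I.$$
Extend $M^1$ by $W'$ on the rows and columns of $\mathcal C_0$. By the Schur complement criterion, $M^1\preceq(\ell+o(1))\sqrt nI$.

*Step 3: small groups.* Let $M=M^1+\tilde W-W'$ between groups, and $M=W$ within groups. It is flat and satisfies conditions 1 and 2 of Lemma 5. For pairs meeting $\mathcal C_0$, this uses $M_{uv}=W_{uv}$ and $d_{ij}\ge\epsilon$.

The matrix $M$ differs from $M^1+\tilde W-W'$ only on the diagonal and inside small groups. There $W$, $\tilde W$ and $W'$ have norm $o(\sqrt n)$, by (F1).

On a small cluster in $\mathcal C$, write $M^1=(M^0-R)+R''$. The centered restriction of the tame matrix $M^0-R$ has norm $o(\sqrt n)$, uniformly over these clusters. By equivariance, its mean is a constant matrix plus $o(\sqrt n)I$. Constant matrices do not affect condition 3. So the quadratic form in that condition is at most $(L+2\epsilon/3+o(1))\sqrt n\|y\|_2^2$, and Lemma 5 applies. ∎

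**Recovery in Theorems 1–3.** We have
$$2\nu_i=\mu_i\Big(1-\frac{\lambda+1}{\rho_i}\Big),\qquad2d_{ij}=(\mu_i+\mu_j-2\mu_{out})\Big(1-\frac{\lambda+1}{\gamma_{ij}}\Big).\tag{E.4}$$
These identities include the outlier group when $\nu_{K+1}>0$. Otherwise,
$$2d_{i,K+1}=(\mu_i-2\mu_{out})\Big(1-\frac{\lambda+1}{\eta_i}\Big).\tag{E.5}$$
Since $\eta_i<\rho_i$, each recovery hypothesis implies that of Theorem 4, with a smaller $\epsilon$. ∎

## Appendix F. Failure

Let $\hat X$ be the target, $X^*$ or $\tilde X$.

**The density conditions.** Suppose (E.1) holds at $\hat X$, and let bars denote averages over groups or blocks. If the block of $\hat X$ on group $i$ is nonzero, then $Y$ annihilates that group's indicator and $Z_{ii}=0$. Averaging (E.1) gives
$$2\bar{\boldsymbol\nu}_i=\bar A_{ii}-\frac{\lambda+1}{n_i}\ge0,\qquad\bar{\boldsymbol\nu}_i+\bar{\boldsymbol\nu}_j\ge\bar A_{ij}\quad(j\ne i).$$
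For $\hat X=X^*$, the vector $\boldsymbol\nu$ vanishes on the outliers, and averaging over their block gives $\lambda\ge n_{out}\bar A_{K+1,K+1}$.

If $n_{out}$ is bounded, the first relation excludes $\tilde X$, since $\lambda\to\infty$. In all other cases, the block averages needed at the minimizing indices differ from their means by $o(1)$ in probability. The computations (E.4) and (E.5) then give failure above each upper endpoint. They also give failure of $X^*$ when $\lambda\le(1-\epsilon)\mu_{out}n_{out}$.

**The noise condition.** Suppose $\lambda\le(L-\epsilon)\sqrt n$. If the outliers form one of $\mathcal C_1,\dots,\mathcal C_q$, then $\lambda=o(n_{out})$ and $X^*$ has just been excluded. So we may assume that every group $i$ in $\mathcal C$ has $\hat X_{ii}=\mathbf 1\mathbf 1^T/n_i$ and $2\nu_i=\mu_i-(\lambda+1)/n_i$. We construct a feasible descent direction supported on $\mathcal C$. There, put $Q=I-\hat X$.

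Apply Lemma 1 with $\ell=L-\epsilon/4$, and smooth its data so that (B.2) holds with $L-\epsilon/2$. Fix a small $\epsilon'>0$. Lemma 3 with $\varsigma=-1$ gives a flat tame $M$ with bounded entries, with $M_{uv}\ge-\theta_{ab}$ between groups, and with
$$\big(M+\sqrt n(D+\epsilon'I)\big)_-\approx0.$$
Lemma 4, applied to this negative spectral part, gives $R'$ with entries $o(1)$ such that $M+R'+\sqrt n(D+2\epsilon'I)\succeq0$. Put
$$H_1=Q\big(M+R'+\sqrt n(D+2\epsilon'I)\big)Q\succeq0.$$
Then $\operatorname{tr}H_1\le(1+2\epsilon'+o(1))n^{3/2}$. By flatness, entrywise,
$$H_1=M+\sqrt n(D+2\epsilon'I)Q+o(1).\tag{F.1}$$

Let $H_2$ equal $\theta_{ab}+\epsilon'$ between groups. On each group's diagonal block, give it the constant value that makes the row sums zero.

The matrix $\hat X+t(H_1+H_2)$ is feasible for small $t>0$. Its row sums are unchanged. Its entries are nonnegative, by (F.1) between groups and because $\hat X>0$ within groups. It is positive semidefinite because $H_1\succeq0$ and the range of $H_2$ lies in that of $\hat X$.

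We now compute the directional derivative $\langle\hat X+\lambda I-A,H_1+H_2\rangle$. The zero row sums of $H_2$ give
$$\langle\hat X+\lambda I-\mathbb EA,H_2\rangle=\sum_{i\ne j}d_{ij}\sum_{u\in i,\,v\in j}(H_2)_{uv}\le n^2\sum_{a,b}\pi_a\pi_b\delta_{ab}(\theta_{ab}+\epsilon')+o(n^2).$$
Since $H_2$ is deterministic and $\|H_2\|_F^2=O(n^3)$, we have $\langle W,H_2\rangle=o(n^2)$. Also $\langle\hat X-\mathbb EA,H_1\rangle=0$.

The middle term of (F.1) is deterministic, with Frobenius norm $O(n)$. Hence
$$\langle W,H_1\rangle=\langle\tilde W,M\rangle+o(n^2)=n^2\sum_{a,b}\pi_a\pi_b\mathbb E[\omega N_{ab}]+o(n^2).$$
In the last step, the mean comes from Lemma 3(ii). For concentration, approximate $\tilde W$ by a tame $W'$ and apply (F1) to $\|W'\pm M\|_F$.

By (B.2), the directional derivative is at most
$$n^2\Big[(L-\epsilon)(1+2\epsilon')-(L-\epsilon/2)+\epsilon'\max_{a,b}\delta_{ab}+o(1)\Big].$$
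This is negative for small $\epsilon'$, so $\hat X$ is not a solution. Theorems 1–3 are proved. ∎

**Proof of Corollary 1.** Theorem 5(b) gives $c^\star<2\sigma/\Delta$. If $c>c^\star$, choose $\delta\in(0,\Delta)$ with $c(\Delta-\delta)>L(\delta)$, and apply Theorem 1 with $\lambda=c(\Delta-\delta)\sqrt n$.

If $c<c^\star$, assume that $\lambda/\sqrt n\to\ell\in[0,\infty]$. For $\ell>c\Delta$, the density condition fails. For $\ell<c\Delta$, the slack tends to $\delta=\Delta-\ell/c$ and $\ell<L(\delta)$, so the noise condition fails. For $\ell=c\Delta$, the slack tends to zero, and $\ell<L(\delta')$ for small $\delta'>0$. The failure proof needs only an upper bound on the slack, so it applies with $\delta'$. ∎
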